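\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\DD{\mathbb D}\def\WW{\mathbb W}
\def\BB{\mathbb B}\def\RR{\mathbb R}\def\EE{\mathbb E}\def\Ph{\hat{\mathbb P}}
\def\sX{\mathcal X}\def\sT{\mathcal T}\def\sU{\mathcal U}\def\sR{\mathcal R}
\def\bR{\bm{\mathcal R}}\def\bC{\bm{\mathcal C}}
\def\ee{\mathbf e}\def\one{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[The minimax exponent of Wasserstein uncertainty propagation]{How Many Locations Does Wasserstein Uncertainty Propagation Need? The Minimax Exponent for Lipschitz Maps on the Cube}
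\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Figueiredo, Adams, Mohajerin Esfahani and Laurenti propagate a $\rho$-Wasserstein ball through a non-linear function by quantizing its center. On a bounded domain in $\RR^d$, they use $O(\epsilon^{-d})$ locations to change the exact radius of the propagated ball by at most $\epsilon$. We determine how far this exponent can be lowered. Consider Lipschitz functions on $[0,1]^d$, $d\ge2$, with unrestricted output dimension, and fix an input radius $0<\theta\le1/500$. In the worst case, and up to logarithmic factors, the necessary and sufficient number of locations is
\[
\epsilon^{-\frac{d(d+s)}{s(d+1)}},\qquad s=\min\{\rho,2\}.
\]
Thus the exponent $d$ is optimal only for $\rho=1$, and for $\rho\ge2$ the optimal exponent lies strictly between $d/2$ and $(d+1)/2$. The upper bound holds for every fixed $\theta>0$. It is attained with high probability by drawing one random location per region, without knowledge of the function. The lower bound holds for all locations and weights, even if they are tailored to the function.
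\end{abstract}

\maketitle

\section{Introduction}
Guaranteed uncertainty propagation asks for a tractable set that contains the output distribution of a model whenever the input distribution lies in a given set. Figueiredo et al.~\cite{FAML} do this with Wasserstein balls. Given a ball of radius $\theta$ around $\PP$ and a function $f$, they quantize $\PP$ to $N$ locations, apply $f$ to these locations, and center the output ball at the result. Their Problem~1 requires that this change of center alter the exact radius of the output ball by at most $\epsilon$. On a bounded domain in $\RR^d$, their Theorem~6.2 achieves $\epsilon=O(N^{-1/d})$ for every Lipschitz $f$, whatever its output dimension.

For $\theta=0$ this is the classical quantization rate, which cannot be improved. However, the case of interest in \cite{FAML} is $\theta>0$, which arises from the second step of any iterated prediction onwards. This raises the question that we study: how many locations are needed when the input is ambiguous?

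We answer it up to logarithmic factors on the cube $[0,1]^d$, for $d\ge2$ and fixed $0<\theta\le1/500$. The smallest error that can be guaranteed over all Lipschitz functions is $N^{-\alpha}$, where
\begin{equation}\label{eq:alpha}
\alpha=\frac{s(d+1)}{d(d+s)},\qquad s=\min\{\rho,2\}.
\end{equation}
For $\rho>1$, this rate is faster than $N^{-1/d}$ and slower than the rate $N^{-s/d}$ familiar from optimal transport with smooth costs. It results from a balance of two effects. A distribution in the ambiguity set can be thinned to $t^{-d}$ atoms at an extra transport cost of order $t^s$. Each of these atoms can exploit a quantization defect of mass $1/N$ and size $N^{-1/d}$. Equating $t^s$ with $t^{-d}N^{-1-1/d}$ gives \eqref{eq:alpha}.

Our contributions, all on $[0,1]^d$ with $d\ge2$, are the following:
\begin{itemize}
\item {\bf Faster convergence}: for every fixed $\theta>0$, a randomized quantization that does not depend on $f$ and has error $N^{-\alpha}$, up to a logarithmic factor, with high probability (Theorem~\ref{th:upper});
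\item {\bf Matching lower bound}: for $\theta\le1/500$, instances with $O(\log N)$ outputs on which no $N$-point quantization does better by more than a logarithmic factor, and instances with a fixed number of outputs whose exponent is arbitrarily close to $\alpha$ (Theorem~\ref{th:lower});
\item {\bf Limits of fixed grids}: a proof that no deterministic quantization chosen independently of $f$ improves on $N^{-1/d}$ in the worst case (Proposition~\ref{prop:det}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and lower bounds, and the proofs are in the Appendix.

\section{Related Works}
Pushforwards of optimal transport ambiguity sets are studied in \cite{ALCD}. The quantization approach of \cite{FAML} makes their propagation tractable for non-linear functions, and it has since been used in motion planning \cite{L2P}. Its convergence analysis uses the triangle inequality to reduce to the case $\theta=0$, and so inherits the rate $N^{-1/d}$ of quantization theory \cite{GL}. We are not aware of an earlier lower bound for $\theta>0$.

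The closest results concern the estimation of transport costs, where the triangle inequality is known to be loose. For compactly supported distributions on $\RR^m$, $m\ge5$, the empirical value of $\WW_\rho^\rho$ converges at rate $N^{-s/m}$. This is due to \cite{Chizat} for $\rho=2$ and to \cite{MNW} in general. If one marginal is $d$-dimensional, \cite{HSM} obtains $N^{-1/d}$ for Lipschitz costs ($d\ge3$) and $N^{-2/d}$ for semi-concave costs ($d\ge5$). Higher-order bounds for grid discretizations of smooth densities appear in \cite{JP}. These techniques can improve on \cite{FAML} when $f$ is smooth or has few outputs. For a Lipschitz $f$ with $m\ge sd$ outputs, the rates just quoted are no better than $N^{-1/d}$. They control all Kantorovich potentials at once, whereas we use the fact that the potential of a \emph{worst-case} distribution is much simpler than a general one.

Several of our tools are classical. Drawing one point per region is stratified sampling \cite{Haber}. Our thinning lemma uses Minty's change of variables \cite{Minty}, in the spirit of Dudley's approximation of convex bodies \cite{Dudley}, and a block approximation of couplings; see \cite{CPT} for both devices in optimal transport. Finitely supported worst cases for \emph{expectations} over Wasserstein balls with discrete center appear in \cite{GK}. The lower bound uses digit reversal, as in the van der Corput sequence, and Proposition~\ref{prop:det} adapts the fooling functions of numerical integration \cite{Novak}.

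\section{Preliminaries}
\subsection{Notation}
We fix $d\ge2$, $\rho\ge1$ and $\sX=[0,1]^d$. As in \cite{FAML}, $\|\cdot\|$ is the $L_\rho$-norm on both the input and the output space. We put $\phi(w)=\|w\|^\rho$. The distributions on $\sX$ form the set $\mathcal P(\sX)$, those with at most $N$ support points form $\mathcal D_N(\sX)$, and $f\#\PP$ is the pushforward of $\PP$ by $f$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Wasserstein distance}
Let $\Gamma(\DD,\QQ)$ be the set of couplings of $\DD$ and $\QQ$. For a continuous cost $\zeta\ge0$, put
\[
\sT_\zeta(\DD,\QQ)=\inf_{\gamma\in\Gamma(\DD,\QQ)}\int\zeta\,d\gamma .
\]
The cost $\phi(x-y)$ gives $\WW_\rho(\DD,\QQ)^\rho$, and the cost $\|f(x)-f(y)\|^\rho$ gives $\WW_\rho(f\#\DD,f\#\QQ)^\rho$ \cite[Prop.~3]{ALCD}. The ambiguity set is $\BB_\theta(\PP)=\{\QQ\in\mathcal P(\sX):\WW_\rho(\PP,\QQ)\le\theta\}$.

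The function $\sT_\zeta$ is convex in each argument. Relocating mass $p$ in one argument changes it by at most $p\sup\zeta$. On $\sX$ it is weakly continuous, and Kantorovich duality \cite[Thm.~5.10]{Villani} gives
\begin{equation}\label{eq:dual}
\sT_\zeta(\DD,\QQ)=\max_v\Big\{\int v^\zeta d\DD+\int v\,d\QQ\Big\},\qquad v^\zeta(x)=\min_{y\in\sX}\{\zeta(x,y)-v(y)\},
\end{equation}
where $v$ ranges over continuous functions with $|v|\le\sup\zeta$.

\subsection{Quantization}
Given a partition $\bR=\{\sR_k\}$ of $\sX$ and locations $\bC=\{c_k\}\subset\sX$, the operator $\Delta_{\bR,\bC}$ maps $\sR_k$ to $c_k$. Hence $\Delta_{\bR,\bC}\#\PP=\sum_k\PP(\sR_k)\delta_{c_k}$.

\section{Problem Formulation}\label{sec:problem}
For $\PP\in\mathcal P(\sX)$, $f:\sX\to\RR^m$ and $\theta>0$, define
\[
R(\DD)=\sup_{\QQ\in\BB_\theta(\PP)}\WW_\rho(f\#\QQ,f\#\DD).
\]
This is the radius of the smallest ball around $f\#\DD$ that contains the propagated ambiguity set. The convergence requirement in \cite[Problem~1]{FAML} reads $|R(\Delta_{\bR,\bC}\#\PP)-R(\PP)|\le\epsilon$.

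\begin{problem}\label{prob}
For fixed $d$, $\rho$ and $\theta$, determine the rate of decay of
\[
\mathcal E_N=\sup_{m,f,\PP}\ \inf_{\bR,\bC:\,|\bC|\le N}\big|R(\Delta_{\bR,\bC}\#\PP)-R(\PP)\big|,
\]
where $m\ge1$, $f:\sX\to\RR^m$ is $1$-Lipschitz and $\PP\in\mathcal P(\sX)$.
\end{problem}

Theorem~6.2 of \cite{FAML} gives $\mathcal E_N\le CN^{-1/d}$. Note that the quantization in Problem~\ref{prob} may depend on $f$, $\PP$ and $\theta$ in any way.

\textbf{Approach.} For the upper bound, we thin the worst-case distribution at every dyadic scale. This approximates its Kantorovich potential by functions with few parameters, which stratified sampling integrates accurately. For the lower bound, we build a function for which every thinning either costs transport budget or meets atoms of $\PP$ that offer a cheaper coupling. A quantization lacks most of these atoms, so its radius is larger.

\section{A Faster Quantization Operator}\label{sec:upper}
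We modify the uniform grid of \cite{FAML} in two ways. Heavy cells are subdivided, and cell centers are replaced by random points.

\begin{definition}[Stratified quantization]\label{def:strat}
Let $n=\lfloor N/(2^d+1)\rfloor\ge1$ and divide $\sX$ into $\lceil n^{1/d}\rceil^d$ equal cubes. Make each atom of $\PP$ of mass above $1/n$ a region of its own. Divide the rest of each cube into regions of mass at most $2/n$, all but one of which have mass at least $1/n$. Draw the locations $c_k$ independently from $\PP(\,\cdot\mid\sR_k)$, choosing them arbitrarily in regions of zero mass.
\end{definition}

To obtain such a division, cut the rest of a cube into finitely many sets of mass at most $1/n$ and merge them greedily. There are at most $2^dn+n\le N$ regions.

\begin{theorem}[Convergence rate under ambiguity]\label{th:upper}
Let $d\ge2$, $\rho\ge1$, $\theta>0$ and $N\ge2^d+1$. Let $\PP\in\mathcal P(\sX)$, and let $f:\sX\to\RR^m$ have Lipschitz constant $\mathcal L_f$. With probability at least $1-1/N$, the stratified quantization $\Ph=\Delta_{\bR,\bC}\#\PP$ satisfies
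\[
|R(\Ph)-R(\PP)|\le C\mathcal L_f\,N^{-\alpha}(\log N)^{3/2},
\]
where $\alpha$ is given by \eqref{eq:alpha} and $C$ depends only on $d$, $\rho$ and $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Neither the quantization nor the constant depends on $f$ or $m$.

\begin{remark}[Formal guarantees]
The computable bound of \cite[Thm.~5.1]{FAML} is valid for every quantization, so it holds for every outcome of the random draw. Theorem~\ref{th:upper} concerns the exact radius. It does not assert that this computable bound converges faster.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Our main result shows that no optimization of regions, locations or weights improves the exponent in Theorem~\ref{th:upper}.

\begin{theorem}[Lower bound for all quantizations]\label{th:lower}
Let $d\ge2$, $\rho\ge1$, $0<\theta\le1/500$ and $N\ge2$. In each case below, there are $\PP\in\mathcal P(\sX)$ and a $1$-Lipschitz $f:\sX\to\RR^m$ such that
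\[
R(\DD)\ge R(\PP)+c\,\theta\,\epsilon_N\qquad\text{for all }\DD\in\mathcal D_N(\sX).
\]
\begin{enumerate}
\item[i)] For $\rho>1$: $m\le C\log N$ and $\epsilon_N=N^{-\alpha}(\log N)^{-(\rho+2)/2}$.
\item[ii)] For $\rho>1$ and any integer $\nu>1/(s-1)$: $m\le d\nu+C$ and $\epsilon_N=N^{-\alpha-\frac{s}{\nu d(d+s)}}$.
\item[iii)] For $\rho=1$: $m\le C$ and $\epsilon_N=N^{-1/d}$.
\end{enumerate}
The constants depend only on $d$ and $\rho$, except that in ii) $c$ also depends on $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It pairs two sets of order $N$ points, $\{a_i\}$ and $\{b_i\}$, so that transport from $f(a_i)$ to $f(b_j)$ receives a discount only if $i=j$. The pairing reverses digits, so fine scales of one set interact with coarse scales of the other. This allows a Lipschitz $f$ to produce a discount of nearly $N^{-1/d}$. The rest of the construction prevents $\DD$ from compensating by putting mass elsewhere in the cube.

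\begin{corollary}[Minimax rate]
For $d\ge2$, $\rho\ge1$, $0<\theta\le1/500$ and $N\ge2^d+1$,
\[
cN^{-\alpha}(\log N)^{-(\rho+2)/2}\le\mathcal E_N\le CN^{-\alpha}(\log N)^{3/2},
\]
with constants that depend only on $d$, $\rho$ and $\theta$.
\end{corollary}

\begin{example}[Quadratic cost]
For $\rho=2$, the worst-case number of locations is $\epsilon^{-d(d+2)/(2d+2)}$ up to logarithmic factors. For $d=2,3,4,10$, the exponent $d$ of \cite{FAML} drops to $4/3$, $15/8$, $12/5$ and $60/11$, respectively. Case ii) with $\nu=2$ shows that $d/2$ is already unattainable with a fixed number of outputs.
\end{example}

The grid of \cite[Thm.~6.2]{FAML} is deterministic and uses only the Lipschitz constant of $f$. For rules of this kind, the rate proved there is sharp, even with a single output.

\begin{proposition}[Quantizations chosen before $f$]\label{prop:det}
Let $\theta>0$, and let $\PP$ be uniform on a cube $\mathcal K\subseteq\sX$ of diameter at most $\theta$. For every $\DD\in\mathcal D_N(\sX)$ there is a $1$-Lipschitz $f:\sX\to\RR$ with $R(\DD)\ge R(\PP)+cN^{-1/d}$, where $c$ depends only on $d$, $\rho$ and $\mathcal K$.
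\end{proposition}

\begin{remark}[Centers outside the range of $f$]
Theorem~\ref{th:lower} uses the fact that, as in \cite{FAML}, the atoms of the output center are values of $f$. If this is not required and $\rho=2$, one can round $f\#\PP$ without bias to a grid of mesh $h$ in $\RR^m$, as in dual quantization \cite{PW}. For fixed $m$ this uses $O(h^{-d})$ atoms. It increases every squared distance to the center by at most the rounding variance $mh^2/4=O(N^{-2/d})$. By case ii), no quantization of the input matches this bound in general.
\end{remark}

\section{Conclusion and future direction}
For Lipschitz functions on the cube, $d\ge2$ and a small fixed ambiguity radius, we determined the worst-case exponent of the quantization problem of \cite{FAML}. Three questions remain open. First, we have not determined the exponent for a given output dimension, or for $d=1$. Second, our upper bound does not cover unbounded domains, such as those of Gaussian inputs. Third, it would be useful to have a computable bound on the radius whose quantization term decays at the faster rate.

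\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
Constants in this subsection depend on $d$, $\rho$ and $\theta$. We first prove two auxiliary lemmas.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\QQ\in\mathcal P(\sX)$, let $v$ be continuous and let $t\in(0,1]$. There is $\QQ'\in\mathcal P(\sX)$ supported on at most $Ct^{-d}$ points such that $\int v\,d\QQ'=\int v\,d\QQ$ and
\[
\WW_\rho(\PP,\QQ')^\rho\le\WW_\rho(\PP,\QQ)^\rho+Ct^s.
\]
\end{lemma}
\begin{proof}
Write $|\cdot|$ for the Euclidean norm. Let $p=\nabla\phi$ if $\rho>1$, and $p=0$ if $\rho=1$. There is $M\ge1$ such that, on $[-1,1]^d$,
\[
\phi(w')\le\phi(w)+\langle p(w),w'-w\rangle+M|w'-w|^s.
\]
The map $z(x,y)=x-p(x-y)/(4Mt^{s-2})$ is bounded uniformly in $t$. We can therefore partition $\sX\times\sX$ into at most $Ct^{-d}$ Borel blocks, each of whose images under $z$ has Euclidean diameter at most $t$. Take $(x,y)$ and $(x',y')$ in one block, and write $|x-x'|=at$. Then
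\begin{align*}
&\phi(x'-y)+\phi(x-y')-\phi(x-y)-\phi(x'-y')\\
&\quad\le-\langle p(x-y)-p(x'-y'),x-x'\rangle+2M|x-x'|^s\\
&\quad=4Mt^{s-2}\langle z(x,y)-z(x',y')-(x-x'),x-x'\rangle+2M|x-x'|^s\\
&\quad\le Mt^s(4a-4a^2+2a^s)\le4Mt^s,
\end{align*}
where the last step uses $a^s\le1+a^2$.

Let $\gamma\in\Gamma(\PP,\QQ)$ be optimal. For a block $E$ of positive mass, let $\gamma_E$ be the conditional law, with marginals $\PP_E$ and $\QQ_E$. Integrating the last display against $\gamma_E\otimes\gamma_E$ gives
\[
\iint\phi(x-y)\,d\PP_E(x)\,d\QQ_E(y)\le\int\phi(x-y)\,d\gamma_E+2Mt^s.
\]
By Carath\'eodory's theorem, some $\QQ_E'$ on at most three points gives the same integrals as $\QQ_E$ to $v$ and to $y\mapsto\int\phi(x-y)\,d\PP_E(x)$. Take $\QQ'=\sum_E\gamma(E)\QQ'_E$, with the coupling $\sum_E\gamma(E)\,\PP_E\otimes\QQ_E'$.
\end{proof}

By scaling, assume $\mathcal L_f=1$, and let $D=\diam f(\sX)\in(0,d]$. The cost
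\[
\zeta(x,y)=\|f(x)-f(y)\|^\rho/D^{\rho-1}
\]
is bounded by $d$ and is $\rho$-Lipschitz in each variable. Put
\[
V(\DD)=\max_{\QQ\in\BB_\theta(\PP)}\sT_\zeta(\DD,\QQ)=R(\DD)^\rho/D^{\rho-1}.
\]
Fix a maximizer $\QQ$ for $\DD=\PP$ and an optimal $v$ in \eqref{eq:dual}, and call $u^\circ=v^\zeta$. This function is not random, and
\begin{equation}\label{eq:easy}
V(\PP)-V(\Ph)\le\int u^\circ\,d(\PP-\Ph).
\end{equation}
For $j\ge0$, let $\sU_j$ consist of $0$, $u^\circ$ and all functions $\min_i\{\zeta(\cdot,y_i)-v_i\}$ with $y_i\in\sX$, $|v_i|\le d$ and at most $C2^{jd}$ terms, where $C$ is the constant of Lemma~\ref{lem:thin}. All these functions are $\rho$-Lipschitz and bounded by $2d$. Put $\beta=N^{-1-1/d}\log N$.

\begin{lemma}[Stratified sampling]\label{lem:conc}
With probability at least $1-1/N$, for all $j\ge0$ and $u,u'\in\sU_j$,
\[
\Big|\int(u-u')\,d(\Ph-\PP)\Big|\le C\Big(\beta2^{jd}\int|u-u'|\,d\Ph\Big)^{1/2}+C\beta2^{jd}.
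\]
\end{lemma}
\begin{proof}
Let $g\ge0$ be $2\rho$-Lipschitz, and put $Z=\sum_k\PP(\sR_k)\big(g(c_k)-\inf_{\sR_k}g\big)$. Then $Z-\EE Z=\int g\,d(\Ph-\PP)$ and $Z\le\int g\,d\Ph$. Every region is a singleton, or has mass at most $C/N$ and diameter at most $CN^{-1/d}$. The terms of $Z$ are thus independent and lie in $[0,b]$, with $b=CN^{-1-1/d}$.

By Bernstein's inequality \cite[Ch.~2]{BLM}, $|Z-\EE Z|\le\sqrt{2bH\,\EE Z}+bH$ with probability at least $1-2e^{-H}$. Substituting $\EE Z\le Z+|Z-\EE Z|$ and rearranging gives
\[
\Big|\int g\,d(\Ph-\PP)\Big|\le3\Big(bH\int g\,d\Ph\Big)^{1/2}+4bH.
\]
Rounding the parameters $y_i,v_i$ gives an $N^{-2}$-net of $\sU_j$ in the supremum norm, with at most $\exp(C2^{jd}\log N)$ elements. Apply the last bound to the positive and negative parts of all differences of net elements, with $H=C'2^{jd}\log N$. For large $C'$, the failure probabilities summed over all $j$ are at most $1/N$. Since $N^{-2}\le\beta$, the error of passing from the net to $\sU_j$ is absorbed in $C\beta2^{jd}$.
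\end{proof}

We now prove the theorem on the event of Lemma~\ref{lem:conc}. Choose $\QQ\in\BB_\theta(\PP)$ and $v$ with $V(\Ph)=\int u\,d\Ph+\int v\,d\QQ$, where $u=v^\zeta$. Let $\QQ_j$ be given by Lemma~\ref{lem:thin} with $t=2^{-j}$, and put
\[
u_j(x)=\min_{y\in\supp\QQ_j}\{\zeta(x,y)-v(y)\}.
\]
Then $u_j\in\sU_j$ and $u_j\ge u$. The mixture $(1-p)\QQ_j+p\PP$ lies in $\BB_\theta(\PP)$ for $p=Ct^s/(\theta^\rho+Ct^s)$. Hence, for every $\DD\in\mathcal P(\sX)$,
\begin{equation}\label{eq:key}
\int u_j\,d\DD+\int v\,d\QQ=\int u_j\,d\DD+\int v\,d\QQ_j\le\sT_\zeta(\DD,\QQ_j)\le V(\DD)+C2^{-js}.
\end{equation}
Taking $\DD=\Ph$ and $\DD=\PP$ in \eqref{eq:key} gives, respectively,
\[
\int|u_j-u|\,d\Ph\le C2^{-js},\qquad V(\Ph)-V(\PP)\le\int u_j\,d(\Ph-\PP)+C2^{-js}.
\]
With $u_{-1}=0$, we have $\int|u_j-u_{j-1}|\,d\Ph\le C2^{-js}$ for all $j\ge0$. Applying Lemma~\ref{lem:conc} to these increments yields, for any $J\ge0$,
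\[
V(\Ph)-V(\PP)\le C\sum_{j=0}^J\big(\beta2^{j(d-s)}\big)^{1/2}+C\beta2^{Jd}+C2^{-Js}.
\]
Take the least $J$ with $2^{-J(d+s)}\le\beta$. Since $d\ge s$, the right side is at most $C\beta^{s/(d+s)}\log N$. In the other direction, \eqref{eq:easy} and Lemma~\ref{lem:conc} give $V(\PP)-V(\Ph)\le C\beta^{1/2}$. As $s/(d+s)\le1/2$, we obtain
\[
|V(\Ph)-V(\PP)|\le CN^{-\alpha}(\log N)^{3/2}.
\]

It remains to pass from $V$ to $R$. Of two points whose images are at distance $D$, one, say $y$, satisfies $\int\|f(x)-f(y)\|\,d\PP(x)\ge D/2$. For $p=\min\{1,\theta^\rho/d\}$, the mixture $(1-p)\PP+p\delta_y$ lies in $\BB_\theta(\PP)$. Testing against the $1$-Lipschitz function $\|\cdot-f(y)\|$ shows that $R(\PP)\ge pD/2$. Therefore
\[
|R(\Ph)-R(\PP)|\le\frac{|R(\Ph)^\rho-R(\PP)^\rho|}{R(\PP)^{\rho-1}}\le C|V(\Ph)-V(\PP)|,
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
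Until Step~7 we assume $\rho>1$, work on all of $\RR^d$ with $\theta=1$, and allow the function a Lipschitz constant $C$. Fix $u^*$ with $1<3u^*<3^{1/\rho}$. We use five constants $\kappa$, $r$, $h_0$, $1/k$, $r_0$, with $k$ an integer. They are chosen in this order, each sufficiently small in terms of $d$, $\rho$ and the preceding ones. The size of the instance is set by an integer $\nu\ge2$ and a power of two $K\ge2$. In Steps~1--6, no constant depends on $\nu$ or $K$.

\subsubsection*{Step 1: The nominal distribution}
Let $0\le i<K^\nu$ be an integer with base-$K$ digits $i_1,\dots,i_\nu$, most significant first. Let $\bar\imath$ be the integer with these digits reversed. Put
\[
q=(1-1/\nu)/K,\qquad\Phi(i)=\sum_{l=1}^\nu i_lq^l\in[0,1].
\]
We have $K^{-l}/4\le q^l\le K^{-l}$ for $l\le\nu$, and the following properties:
\begin{enumerate}
\item[(F1)] $\Phi(i+1)-\Phi(i)\ge K^{-\nu}/4$;
\item[(F2)] a dyadic interval $\{n2^j,\dots,(n+1)2^j-1\}$ has an image of diameter at most $2^jK^{-\nu}$;
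\item[(F3)] $|i_l-i'_l|\le4\nu K^l|\Phi(i)-\Phi(i')|$.
\end{enumerate}
For (F1), the difference is $q^l-(K-1)\sum_{l'>l}q^{l'}$ for some $l$. This is at least $q^\nu$, because $(K-1)q^{l'}\le q^{l'-1}-q^{l'}$. For (F2), each digit of the last element is at least the corresponding digit of the first, and $q\le1/K$. For (F3), suppose that the first differing digit is at position $l'\le l$ and differs by $n\ge1$. Since $(K-1)q/(1-q)\le1-1/\nu$, we have $|\Phi(i)-\Phi(i')|\ge q^{l'}(n-1+1/\nu)\ge nK^{-l'}/(4\nu)$. This gives (F3) if $l'=l$, and also if $l'<l$, since $|i_l-i_l'|<K$.

Apply $\Phi$ and reversal componentwise to $I=\{0,\dots,K^\nu-1\}^d$, and put $J=|I|=K^{d\nu}$. Let $\ee=(1,0,\dots,0)$ and $\one=(1,\dots,1)$. Define
\begin{align*}
a_i&=100\ee+r\Phi(\bar\imath),&a_*&=100\ee-r\one,&A&=\{a_i\}_{i\in I},\\
b_i&=200\ee+r\Phi(i),&b_*&=200\ee-r\one,&B&=\{b_i\}_{i\in I}.
\end{align*}
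Let $\tau=0$ if $\rho\le2$, and $\tau=3r\one$ otherwise. With $o=-100\ee$ and $B^+=B\cup\{b_*\}$, put
\[
S_0=\{o,0\},\quad S_1=A\cup\{a_*\},\quad S_2=B^+\cup(B^+-\tau),\quad S_3=\{z_0\}.
\]
The position of the additional point $z_0$ plays no role until Step~4. Let $\PP_1=\frac34\delta_{a_*}+\frac14\mathrm{Unif}(A)$, and let $\PP_2$ be the translate of $\frac34\delta_{b_*}+\frac14\mathrm{Unif}(B)$ by $-\tau$. The nominal distribution is
\[
\PP=\tfrac14(\delta_o+\delta_0+\PP_1+\PP_2).
\]
With $\bar x_2$ the mean of $\PP_2$, define
\[
\Lambda(w)=\phi(\tau+w)-\phi(\tau)-\langle\nabla\phi(\tau),w\rangle,\qquad\lambda(y)=\phi(\tau)+\langle\nabla\phi(\tau),y-\tau-\bar x_2\rangle.
\]
The choice of $\tau$ ensures that $c\|w\|^s\le\Lambda(w)\le C\|w\|^s$ for $\|w\|\le1$. For any random pair with $X\sim\PP_2$ and $Y\in S_2$,
\begin{equation}\label{eq:breg}
\EE\phi(Y-X)=\EE\lambda(Y)+\EE\Lambda(Y-X-\tau).
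\end{equation}

\subsubsection*{Step 2: The discount}
For a real function, let $|\cdot|_*$ be its supremum norm plus its Lipschitz constant. For a vector function, sum this quantity over the coordinates. Note that $\|g(x)-g(y)\|^\rho$ is additive when coordinates are appended to $g$.

\begin{lemma}[Prescribing separable costs]\label{lem:sep}
Let $E_1,\dots,E_n\subset\RR^d$ be disjoint, with $n\le6$, and let $\varepsilon>0$. For $j\ne i$, let $\varphi_{ij}:E_i\to\RR$ satisfy $|\varphi_{ij}|_*\le c\varepsilon^\rho$. There is a map $g$ into $\RR^{n(n-1)}$, with $|g|_*\le C\varepsilon$ on each $E_i$, such that
\[
\|g(x)-g(y)\|^\rho=2(n-1)\varepsilon^\rho+\varphi_{ij}(x)+\varphi_{ji}(y)\qquad(x\in E_i,\ y\in E_j,\ i\ne j).
\]
It is constant on $E_i$ if $\varphi_{ij}=0$ for all $j$. Here $c,C$ depend only on $\rho$.
\end{lemma}
\begin{proof}
By scaling, take $\varepsilon=1$. For each $i$ use a copy of $\RR^{n-1}$ with standard basis $(\ee_j)_{j\ne i}$. The map $\Psi(w)=(\|w-\ee_j\|^\rho-1)_{j\ne i}$ is $C^1$, with $\Psi(0)=0$ and derivative $-\rho\,\mathrm{Id}$ at $0$. It therefore has a Lipschitz inverse near $0$. Let the $i$-th block of $g$ equal $\Psi^{-1}\big((\varphi_{ij}(x))_j\big)$ on $E_i$, and $\ee_j$ on $E_j$ for $j\ne i$. For $x\in E_i$ and $y\in E_j$, blocks $i$ and $j$ contribute $1+\varphi_{ij}(x)$ and $1+\varphi_{ji}(y)$. Every other block contributes $2$.
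\end{proof}

\begin{lemma}[Diagonal discount]\label{lem:disc}
Let $\eta=c\nu^{-\rho-2}K^{-\nu-1}$, for a suitable $c$. There are $\sigma\in[0,\kappa]$, $G:S_1\times S_2\to\RR$ and $g:S_0\cup\dots\cup S_3\to\RR^{d\nu+42}$ such that:
\begin{enumerate}
\item[i)] $g=0$ on $S_0$, $|g|_*\le\kappa$ on $S_0\cup S_1\cup S_2$, and $\|g(z_0)\|\le\kappa$;
\item[ii)] $\|g(x)-g(y)\|^\rho$ equals $\sigma$ on $S_0\times S_1$ and on $S_2\times S_3$, and equals $\sigma+\lambda(y)-G(x,y)$ on $S_1\times S_2$;
\item[iii)] $G=0$ outside $A\times B$, $G(a_i,b_i)=\eta$, and $-Ch_0\le G(a_i,b_j)\le0$ for $i\ne j$, where $C$ does not depend on $h_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=h_0/\nu$. For each of the $d$ components of $i\in I$ and each $l\le\nu$, let $i_l$ be the $l$-th digit of that component. Introduce a coordinate that equals
\[
\mu i_l\ \text{ at }a_i,\qquad h+\mu'i_l\ \text{ at }b_i,\qquad0\ \text{ elsewhere},
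\]
where $\mu=hK^{l-\nu-1}/\nu$ and $\mu'=hK^{-l}/\nu$. Digit $l$ of $i$ is digit $\nu+1-l$ of $\bar\imath$. So by (F3), this coordinate is $(4h/r)$-Lipschitz on $A$ and on $B$. Reversal makes the product $\mu\mu'$ independent of $l$.

On $A\times B$ the coordinate contributes $H(x,y)=(h+\mu'y-\mu x)^\rho$, where $x,y$ are the two digits. On $[0,K]^2$ the base lies in $[h/2,3h/2]$. Hence $-\partial_1\partial_2H\ge c\mu\mu'h^{\rho-2}\ge2\eta$, which fixes the constant in $\eta$. Write
\[
H(x,y)=H(0,0)+\int_0^x\partial_1H(w,w)\,dw+\int_0^y\partial_2H(w,w)\,dw+D(x,y),
\]
where
\[
D(x,y)=\int_x^y\big[\partial_2H(x,w)-\partial_2H(w,w)\big]\,dw\ge\eta(x-y)^2.
\]
Also $D(x,x)=0$ and $D\le Ch$. On $A\times B$ define $G=\eta-\sum D$, summing over the $d\nu$ coordinates, and put $G=0$ elsewhere. This gives iii).

Consider the six classes $S_0$, $A$, $\{a_*\}$, $B$, $S_2\setminus B$ and $S_3$. The first five are at mutual distance at least $r$. Between any two classes, the digit coordinates contribute a function of the first point plus a function of the second, with the additional term $-G$ on $A\times B$. Since $|\partial_1H|\le C\mu$ and $|\partial_2H|\le C\mu'$, (F3) shows that these functions have $|\cdot|_*\le Ch_0/r$. For small $h_0$ we can cancel them, up to a common constant, by Lemma~\ref{lem:sep} with $\varepsilon=c\kappa r$. This adds $30$ coordinates.

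Finally, $|\lambda|_*$ on $S_2$ tends to zero with $r$. For small $r$ we can thus apply Lemma~\ref{lem:sep} to $S_0,\dots,S_3$, with $\varepsilon=c\kappa$, to add $\lambda(y)$ on $S_1\times S_2$. This adds $12$ coordinates and another common constant, and ii) follows. Each of the three groups of coordinates has $|\cdot|_*\le\kappa/6$ on $S_0\cup S_1\cup S_2$ and norm at most $\kappa/6$ at $z_0$. Subtracting the constant value of $g$ on $S_0$ gives i).
\end{proof}

\subsubsection*{Step 3: The price of avoiding the discount}
Define the scale $t$ by $t^{d+s}=\eta/J$.

\begin{lemma}[Trade-off]\label{lem:trade}
There are $c_0,c_1,c_2>0$ such that, if $K^{-\nu}\le t\le c_0$, then $\epsilon=c_1t^s$ is at most $\kappa$ and the following holds.
\begin{enumerate}
\item[i)] Every pair with $X\sim\PP_2$ and $Y\in S_2$ can be coupled with some $X'\sim\PP_1$ so that $\EE\Lambda(Y-X-\tau)+\EE G(X',Y)\ge\epsilon$.
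\item[ii)] Let $\mathbb A$ be a distribution on $S_1$ that charges at most $c_2J$ points of $A$. There is a pair with $X\sim\PP_2$ and $Y\in S_2$ such that $\EE\Lambda(Y-X-\tau)+\eta\,\mathbb A(A')\le\epsilon/2$, where $A'=\{a_i:\Pr(Y=b_i)>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Suppose first that $\Pr(Y\in B)>3/4$. With probability at least $1/2$ we then have $X+\tau=b_*$ and $Y\in B$. Thus $\EE\Lambda\ge c'$, with $c'$ independent of $h_0$. Since $G\ge-c'/2$ for small $h_0$, any coupling works.

Otherwise, put $\pi_i=\Pr(Y=b_i)$. Place mass $\min\{\pi_i,1/(4J)\}$ on $(a_i,b_i)$. As $\PP_1(A)\le\Pr(Y\notin B)$, the coupling can be completed with no further mass on $A\times B$. So
\[
\EE G=\eta\sum_i\min\{\pi_i,1/(4J)\}\ge0.
\]
If $\|Y-X-\tau\|>rt/2$ with probability at least $1/8$, then $\EE\Lambda\ge ct^s$. If not, the event
\[
\{X+\tau\in B,\ \|Y-X-\tau\|\le rt/2\}
\]
has probability at least $1/8$, and it forces $Y\in B$. Let $\pi_i'\le\pi_i$ be the probability that it occurs with $Y=b_i$. By (F1), at most $M_0=5^dJt^d$ points of $B$ lie within $rt/2$ of $b_i$, so $\pi_i'\le M_0/(4J)$. Since $M_0\ge1$, we get $\EE G\ge\eta\sum_i\pi_i'/M_0\ge t^s/(8\cdot5^d)$. This proves i) for small $c_1$.

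ii) Let $M\ge1$ be a constant, and take $c_0\le1/(2M)$. Partition $I$ into products of dyadic intervals of a common length between $MtK^\nu$ and $2MtK^\nu$. In each block select an index $i^*$ that minimizes $\mathbb A(\{a_i\})$. If $X+\tau=b_i$ and $\mathbb A(\{a_i\})>0$, let $Y=b_{i^*}$ for the block of $i$. In all other cases let $Y=X+\tau$.

By (F2), $\EE\Lambda\le Cc_2(Mt)^s$. Only selected indices contribute to $\mathbb A(A')$, and each block has at least $J(Mt)^d$ elements. Hence $\eta\,\mathbb A(A')\le\eta/(J(Mt)^d)=t^s/M^d$. Choose $M$ large and then $c_2$ small.
\end{proof}

\subsubsection*{Step 4: The function}
Assume from now on that $K^{-\nu}\le t\le c_0$. Place $z_0=\ell\ee$, where
\begin{equation}\label{eq:ell}
\ell^\rho=3+3\sigma-\epsilon .
\end{equation}
For small $\kappa$ we have $1<\ell<4$. Write $g_0$ for the vector $g(z_0)$ of Lemma~\ref{lem:disc}. Keep $g$ on $S_1\cup S_2$, set it to $0$ on the half-space $\{x^{(1)}\le10\}$, and extend each coordinate to $\RR^d$ without increasing its supremum norm or Lipschitz constant (McShane's extension, truncated). The result is $\kappa$-Lipschitz and has norm at most $\kappa$. Put
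\[
\chi(x)=\sum_{j=1}^2\big(j-\tfrac14\dist(x,S_j)\big)_+,\qquad\xi(x)=\kappa\min\{\tfrac12,\dist(x,S_0\cup S_1\cup S_2)\}.
\]
The map $F_0=(\chi,\xi,g,0)$, with $k$ trailing zeros, is $1$-Lipschitz and vanishes on $S_0$.

Choose distinct points $z_1,\dots,z_k$ at distance $4$ from $o$. For $0\le i\le k$, let $U_i$ be the closed ball of radius $r_0$ around $z_i$. These balls are disjoint, and on them $F_0$ equals $\omega=(0,\kappa/2,0,0)$. Let $w_0=(3,0,g_0,0)$, and let $w_i=(0,0,0,4\ee_i)$ for $i\ge1$, where $\ee_i$ is the $i$-th basis vector of $\RR^k$. Define $F=F_0$ outside the balls, and
\[
F(x)=(1-u(x))\,\omega+u(x)\,w_i,\qquad u(x)=1-\|x-z_i\|/r_0,\qquad x\in U_i.
\]
Then $\|F\|\le4$, the Lipschitz constant of $F$ is $L_F\le C$, and $F$ has $d\nu+44+k$ outputs.

Let $\zeta(x,y)=\|F(x)-F(y)\|^\rho$. By Lemma~\ref{lem:disc},
\begin{equation}\label{eq:edges}
\zeta(x,y)=\begin{cases}1+\sigma&\text{on }S_0\times S_1\text{ and }S_2\times S_3,\\1+\sigma+\lambda(y)-G(x,y)&\text{on }S_1\times S_2.\end{cases}
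\end{equation}
Now let $j\in\{1,2\}$, let $\delta=\dist(y,S_j)\le4$, and let $\bar y\in S_j$ be nearest to $y$. Then
\begin{equation}\label{eq:proj}
\zeta(x,y)\le\zeta(x,\bar y)-\delta/8\quad(x\in S_{j-1}),\qquad\zeta(y,x)\ge\zeta(\bar y,x)\quad(x\in S_{j+1}).
\end{equation}
Indeed, the first coordinate contributes $(1-\delta/4)^\rho\le1-\delta/4$ in the first case and $(1+\delta/4)^\rho\ge1+\delta/4$ in the second. The contribution of the other coordinates changes by at most $2\rho\kappa\delta$.

\subsubsection*{Step 5: The nominal radius is at most one}
Let $\gamma\in\Gamma(\PP,\QQ)$ have finite cost. We show that
\begin{equation}\label{eq:lag}
\sT_\zeta(\PP,\QQ)\le\int\phi(y-x)\,d\gamma,
\end{equation}
which implies $R(\PP)\le1$. Put $E=\{y\in U_0:u(y)\ge u^*\}$. We claim that
\begin{equation}\label{eq:sync}
\|F(x)-F(y)\|\le\|x-y\|\quad\text{for }x\in\supp\PP,\text{ unless }x=0\text{ and }y\in E.
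\end{equation}
For $y$ outside the balls, this holds because $F_0$ is $1$-Lipschitz. For $x=o$ and $y\in U_i$, $i\ge1$, we have $\|F(y)\|\le(1-u)\kappa+4u\le4-(1-u)r_0\le\|y-o\|$. For $x=0$ and $y\in U_0\setminus E$, we have $\|F(y)\|\le3u^*+2\kappa\le\ell-r_0\le\|y\|$. In the remaining cases $\|x-y\|>8$.

The coupling $\gamma$ is a mixture of two couplings with first marginal $\PP$. One sends none of the mass at $0$ into $E$, and the other sends all of it there. By convexity it suffices to treat these two cases. In the first, \eqref{eq:lag} follows from \eqref{eq:sync}.

In the second, write the four parts of $\gamma$ as random pairs $(o,Y_0)$, $(X_1,Y_1)$, $(X_2,Y_2)$ and $(0,Y_3)$, where $X_j\sim\PP_j$ and $Y_3\in E$. We couple $\PP$ and $\QQ$ instead through the pairs
\[
(o,Y_0),\qquad(0,Y_1),\qquad(X',Y_2),\qquad(X_2,Y_3),
\]
with $X'\sim\PP_1$ chosen below. For each $Y_j$ we bound its new $\zeta$-cost minus its original $\phi$-cost. For $Y_0$ this difference is at most $0$, by \eqref{eq:sync}.

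Let $j\in\{1,2\}$, $x\in S_j$ and $y\in\RR^d$. There is $\bar y\in S_j$ such that
\begin{equation}\label{eq:retract}
\zeta(x',y)-\phi(y-x)\le\zeta(x',\bar y)-\phi(\bar y-x)\qquad\text{for all }x'\in S_{j-1}.
\end{equation}
If $\delta=\dist(y,S_j)\le4$, take the nearest point. Then \eqref{eq:retract} follows from \eqref{eq:proj} and $\phi(\bar y-x)-\phi(y-x)\le\rho(\diam S_j)^{\rho-1}\delta\le\delta/8$. If $\delta>4$, take $\bar y=x$. The left side is then negative, because either $\|F(x')-F(y)\|\le3+4\kappa\le4$, or $y\in U_1\cup\dots\cup U_k$ and $\|y-x\|>8$.

By \eqref{eq:retract} and \eqref{eq:edges}, the difference for $Y_1$ is at most $1+\sigma$. For $Y_2$, choose $X'$ by applying Lemma~\ref{lem:trade}~i) to $(X_2,\bar Y_2)$. By \eqref{eq:retract}, \eqref{eq:edges} and \eqref{eq:breg}, the expected difference is at most
\[
1+\sigma-\EE G(X',\bar Y_2)-\EE\Lambda(\bar Y_2-X_2-\tau)\le1+\sigma-\epsilon.
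\]

For $Y_3$, fix $x\in S_2$ and consider the convex function $\psi(u)=\|(1-u)\omega+uw_0-F(x)\|^\rho$. We have $\psi(1)=1+\sigma$ and $\psi(u^*)\le(|3u^*-2|+4\kappa)^\rho\le1-c$. So $\psi(u)\le1+\sigma-c(1-u)$ on $[u^*,1]$. On the other hand, $\phi(y)\ge\ell^\rho-\rho4^{\rho-1}r_0(1-u(y))$ on $E$. For small $r_0$, the difference for $Y_3$ is thus at most $1+\sigma-\ell^\rho$.

The four bounds sum to $3+3\sigma-\epsilon-\ell^\rho$, which is zero by \eqref{eq:ell}. This proves \eqref{eq:lag}.

\subsubsection*{Step 6: Every sparse center has a larger radius}
Let $\DD$ be supported on at most $c_2J$ points of $\RR^d$, and put $\Omega=\sT_\zeta(\DD,\PP)$. We first show that unused transport budget can be spent at $o$. Suppose that $\gamma\in\Gamma(\PP,\QQ)$ leaves the mass at $o$ in place and has $\phi$-cost $\beta\le1$. We claim that
\begin{equation}\label{eq:res}
R(\DD)^\rho\ge1+\sT_\zeta(\DD,\QQ)-\beta-\Omega/2.
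\end{equation}
For $i\ge1$, the distribution $\QQ_i=\QQ+(1-\beta)4^{-\rho}(\delta_{z_i}-\delta_o)$ lies in $\BB_1(\PP)$. The vectors $F(z_i)$ and $F(o)$ differ in one coordinate, which lies in $[0,4]$ and vanishes outside $U_i$. Hence $\zeta(x,z_i)-\zeta(x,o)$ equals $4^\rho$ outside $U_i$ and is at least $-4^\rho$ on $U_i$. Returning the moved mass to $o$ in an optimal coupling gives
\[
\sT_\zeta(\DD,\QQ_i)\ge\sT_\zeta(\DD,\QQ)+1-\beta-2\cdot4^\rho\,\DD(U_i).
\]
For $x\in U_i$ and $y\in\supp\PP$ we have $\|F(x)-F(y)\|\ge\max\{(1-u)\kappa/2,4u\}\ge\kappa/4$. Thus $\sum_{i\ge1}\DD(U_i)\le(4/\kappa)^\rho\Omega$. If $k\ge4(16/\kappa)^\rho$, the ball of least mass gives \eqref{eq:res}.

Taking $\QQ=\PP$ and $\beta=0$ yields
\begin{equation}\label{eq:first}
R(\DD)^\rho\ge1+\Omega/2.
\end{equation}
We next derive a bound that is useful when $\Omega$ is small. For $j=0,1,2$, let $V_j=\{x:\dist(x,S_j)\le\kappa\}$. If $y\in S_j$ and $x\notin V_j$, then $\|F(x)-F(y)\|\ge\kappa^2$. For $x\in U_i$, $i\ge1$, this was just shown. If $x$ lies in another $V_i$, or in $U_0$ with $u(x)\ge5/6$, the first coordinates differ by at least $1/2$. In all other cases the second coordinates differ by at least $\kappa^2$.

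Take a $\zeta$-optimal coupling of $\DD$ and $\PP$. Whenever it pairs $x\notin V_j$ with a point of $S_j$, move that mass from $x$ to $0$, $a_*$ or $b_*$, according as $j=0$, $1$ or $2$. This relocates mass at most $\kappa^{-2\rho}\Omega$. The resulting distribution $\tilde\DD$ gives $V_0,V_1,V_2$ the masses $\frac12,\frac14,\frac14$. For $x\in V_j$, let $\bar x\in S_j$ be a nearest point. Let $\mathbb A$ be the law of $\bar x$ under $\tilde\DD(\,\cdot\mid V_1)$. It charges at most $c_2J$ points of $A$.

Take $(X,Y)$ and $A'$ from Lemma~\ref{lem:trade}~ii), and put
\[
\QQ=\tfrac14\big(\delta_o+\delta_{z_0}+\PP_1+\mathrm{Law}(Y)\big).
\]
Moving $0$ to $z_0$ and $X$ to $Y$ transports $\PP$ to $\QQ$ at cost $\beta=\frac14(\ell^\rho+\EE\phi(Y-X))\le1$. For $x\in V_i$ and $y\in S_j\cap\supp\QQ$ with $j\ge1$, we claim that
\begin{equation}\label{eq:point}
\zeta(x,y)\ge1+\sigma+\rho(j-1)-\rho i+1_{\{j=2\}}\lambda(y)-\eta\,1_{\{\bar x\in A'\}}.
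\end{equation}
Suppose that $j=i+1$. Then $\zeta(x,y)\ge\zeta(\bar x,y)$. This is \eqref{eq:proj} for $i=1,2$, and for $i=0$ it holds because only the coordinate $\xi$ varies on $V_0$. So \eqref{eq:point} follows from \eqref{eq:edges} and Lemma~\ref{lem:disc}~iii). If $j\ne i+1$, strict convexity gives $|j-i|^\rho>1+\rho(j-i-1)$, with a margin that depends only on $\rho$. The first coordinate alone then gives \eqref{eq:point}, since $|\chi(x)-i|$, $\sigma$ and $\max_{S_2}|\lambda|$ are at most $\kappa$. For the remaining point $y=o$, we use $\zeta(x,o)\ge-\rho i$.

Integrate these bounds against any coupling of $\tilde\DD$ and $\QQ$. The terms $\rho(j-1)$ and $\rho i$ both integrate to $3\rho/4$ and cancel. Hence
\[
4\sT_\zeta(\tilde\DD,\QQ)\ge3+3\sigma+\EE\lambda(Y)-\eta\,\mathbb A(A').
\]
By \eqref{eq:ell}, \eqref{eq:breg} and Lemma~\ref{lem:trade}~ii),
\[
4\big(\sT_\zeta(\tilde\DD,\QQ)-\beta\big)\ge\epsilon-\EE\Lambda(Y-X-\tau)-\eta\,\mathbb A(A')\ge\epsilon/2.
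\]
Replacing $\tilde\DD$ by $\DD$ changes $\sT_\zeta$ by at most $C\Omega$. So \eqref{eq:res} gives $R(\DD)^\rho\ge1+\epsilon/8-C\Omega$. Together with \eqref{eq:first}, this yields, whatever the value of $\Omega$,
\begin{equation}\label{eq:gap}
R(\DD)\ge1+ct^s.
\end{equation}

\subsubsection*{Step 7: Parameters and rescaling}
By the definitions of $t$ and $\eta$,
\[
t^s=c\,(\nu^{\rho+2}K)^{-s/(d+s)}J^{-\alpha}.
\]
The condition $t\ge K^{-\nu}$ is equivalent to $c\nu^{-\rho-2}K^{\nu(s-1)-1}\ge1$.

For case i), take $K=2$. Since $s>1$, we have $K^{-\nu}\le t\le c_0$ for all large $\nu$. Take the least such $\nu$ with $c_2J\ge N$. Then $J\le CN$ and $\nu\le C\log N$, so $t^s\ge c\epsilon_N$. For case ii), fix $\nu$. Since $\nu(s-1)>1$, the conditions hold for all large $K$. Take the least such power of two with $c_2J\ge N$. As $K=J^{1/(d\nu)}$, we again have $t^s\ge c\epsilon_N$, with $c$ now depending on $\nu$.

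For case iii), let $S_1=100\ee+[0,1]^d$ and $\PP=\frac14\delta_o+\frac34\mathrm{Unif}(S_1)$. In Step~4, omit $\chi$, $S_2$ and $U_0$, take $S_0=\{o\}$, and start from $g(x)=c(x-100\ee)$ on $S_1$, with $c$ so small that $|g|_*\le\kappa$. Then \eqref{eq:sync} holds without exception, so $R(\PP)\le1$. The proof of \eqref{eq:first} is unchanged. The distribution $g\#\mathrm{Unif}(S_1)$ is uniform on a $d$-dimensional cube, and $N$ balls of radius $c'N^{-1/d}$ cover at most half of it. Thus $\Omega\ge cN^{-1/d}$ and $R(\DD)\ge1+cN^{-1/d}$.

Finally, let $x_0$ be the center of $\sX$. Push all distributions forward by $x\mapsto x_0+\theta x$, and put
\[
f(x)=\frac{\theta}{L_F}\,F\Big(\frac{x-x_0}{\theta}\Big),\qquad x\in\sX.
\]
This function is $1$-Lipschitz. The supports of $\PP$ and of all distributions $\QQ_i$ used in Step~6 lie in $[-201,201]^d$, which is mapped into $\sX$ because $\theta\le1/500$. The upper bound on $R(\PP)$ and the lower bounds on $R(\DD)$ therefore hold on $\sX$, multiplied by $\theta/L_F$. \qed

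\subsection{Proof of Proposition~\ref{prop:det}}
Let $\mathcal K'$ be one half of $\mathcal K$, cut parallel to a face. Put $h=cN^{-1/d}$ and
\[
f(x)=\min\{h,\dist(x,\mathcal K'\cup\supp\DD)\}.
\]
Then $\PP(f=0)\ge1/2$, and a volume count gives $\PP(f=h)\ge1/4$ for small $c$. We have $f\#\DD=\delta_0$, and $\BB_\theta(\PP)$ contains $\delta_x$ for every $x\in\mathcal K$. So $R(\DD)=h$. On the other hand, the product coupling and convexity in $y$ give
\[
R(\PP)^\rho\le\max_{y\in[0,h]}\int|f-y|^\rho\,d\PP=\max_{y\in\{0,h\}}\int|f-y|^\rho\,d\PP\le\tfrac34h^\rho.
\]
Hence $R(\DD)-R(\PP)\ge(1-(3/4)^{1/\rho})h$. \qed

\end{document}
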